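\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\wtd}{w^{(TD)}_{Z,\tau}}

\title{A Short Convergence Proof for Permanent and Transient Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learning agent can estimate values as the sum of a slowly trained permanent part and a quickly trained transient part. Anand and Precup (2026) state that, with separate linear features for the two parts, the expected updates converge to a unique fixed point. As printed, this is false: we give a two-state example that satisfies all their assumptions and diverges. We then prove their conclusion for every choice of tasks and features for which it is true. The exact condition is that the matrix inverted in their fixed-point formula has all its eigenvalues in the open right half-plane. The convergence proof uses no stochastic approximation theorem and no differential equation. In suitable norms, two triangle inequalities show that the larger of the permanent and transient errors eventually shrinks at every step. We also give a sufficient condition on the features and extend the result to sampled updates.
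\end{abstract}

\section{Introduction}

In continual reinforcement learning, an agent has to keep what is common to its tasks while adjusting to the task at hand. \citet{ap23} assign these two jobs to a \emph{permanent} and a \emph{transient} value function. Their later paper~\citep{ap26} gives each function its own features. Its main result (Theorem~5.5 there) asserts that the expected linear updates converge to an explicit fixed point for any two feature matrices of full column rank.

The argument in~\citep{ap26} rests on two substantial results, the theorem of \citet{tvr} on linear iterations with Markov noise and the two-timescale theorem of \citet{borkar}. The second requires the equilibrium of the slow iteration to be attracting. This is not checked in~\citep{ap26}, and it can fail. The statement therefore needs one more hypothesis. With that hypothesis, neither of the two theorems is needed.

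This paper contributes:
\begin{itemize}
\item A counterexample to the printed statement (Section~\ref{sec:ill});
\item An elementary proof, under a page long, of convergence to the stated fixed point, under a condition that we show to be necessary (Theorem~\ref{thm:main});
\item A test for that condition, passed whenever the transient features span the permanent ones (Corollary~\ref{cor:angle}), and almost sure convergence of the sampled updates (Corollary~\ref{cor:sampled}).
\end{itemize}

\section{Background}

\textbf{Permanent and transient updates.} The value of a state $s$ is estimated by $V(s)=\phi(s)^T\theta+z(s)^Tw$, with permanent weights $\theta\in\R^d$ and transient weights $w\in\R^l$. After a transition from $S$ to $S'$ with reward $R$, the updates of~\citep{ap26} are
\begin{equation}\label{eq:sample}
w\gets w+\alpha_t\big(R+\gamma V(S')-V(S)\big)z(S),\qquad
\theta\gets\theta+\beta_t\big(z(S)^Tw\big)\phi(S),
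\end{equation}
where both right-hand sides use the old weights. We write $\beta_t$ for their $\overline\alpha_t$.

\textbf{Two-timescale analyses.} Call a matrix \emph{positive stable} if all its eigenvalues have positive real part. Positive stability of the fast matrix and of the reduced slow matrix is the usual hypothesis for linear two-timescale iterations, and its sufficiency is known; see \citet{kt}, whose error coordinates we use. The standard direct proof uses a quadratic Lyapunov function from singular perturbation theory~\citep[Chapter~11]{khalil}, as in \citet{gsy}; see \citet{doan} for decreasing step sizes. That route solves two Lyapunov equations, absorbs the cross terms in a quadratic form, and bounds the terms of second order in the step sizes. \citet{mclz} treat nonlinear iterations with Markov noise by the ODE method.

\textbf{Contraction arguments.} Timescale separation has also been studied through contraction, by \citet{cbd} in continuous time and by \citet{carnevale} in discrete time. The latter work is the closest to ours in method: it uses triangle inequalities and a convex combination, with a constant timescale parameter. We combine such estimates with the maximum of two rescaled norms, a device from small-gain theory~\citep{jmw}. None of these ingredients is new. Together they give one norm that is contracted for all small $\alpha_t$ and $\beta_t/\alpha_t$, with no cross terms, no second-order terms, and no comparison of consecutive step sizes.

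\section{Expected Permanent and Transient Updates}

Fix a policy on a finite state space. In task $\tau$, which has probability $p_\tau$, let $P_\tau$ be the transition matrix, $r_\tau$ the vector of mean rewards, and $D_\tau$ the diagonal matrix of stationary probabilities. Let $\Phi$ and $Z$ have rows $\phi(s)^T$ and $z(s)^T$, and put
\[
A_\tau=Z^TD_\tau(I-\gamma P_\tau)Z,\quad
B_\tau=Z^TD_\tau(I-\gamma P_\tau)\Phi,\quad
C_\tau=\Phi^TD_\tau Z,\quad
b_\tau=Z^TD_\tau r_\tau .
\]
The limit in~\citep{ap26} has one transient vector for each task, so we keep a vector $w_\tau$ for each task and use it in~\eqref{eq:sample} when that task is active. Averaging over the task and a stationary transition gives the \emph{expected updates}
\begin{equation}\label{eq:mean}
w_{\tau,t+1}=w_{\tau,t}+\alpha_tp_\tau\big(b_\tau-A_\tau w_{\tau,t}-B_\tau\theta_t\big),\qquad
\theta_{t+1}=\theta_t+\beta_t\,\E_\tau[C_\tau w_{\tau,t}].
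\end{equation}
The appendix of~\citep{ap26} works with a nested version, in which the transient weights converge between permanent steps. We cover that version as well.

Each $A_\tau$ is invertible, by the first step of the proof of Theorem~\ref{thm:main}. Define\footnote{The formula for $\wtd$ in~\citep{ap26} has an extra leading factor $Z$. It must be dropped for the dimensions in the fixed point to agree.}
\[
\wtd=A_\tau^{-1}b_\tau,\qquad
\Pi_{Z,\tau}=ZA_\tau^{-1}Z^TD_\tau(I-\gamma P_\tau),
\]
\[
M=\E_\tau[\Phi^TD_\tau\Pi_{Z,\tau}\Phi]=\E_\tau[C_\tau A_\tau^{-1}B_\tau].
\]
The projection $\Pi_{Z,\tau}$ is oblique~\citep{scherrer}, so $M$ need not be positive semidefinite.

\section{Illustrations}\label{sec:ill}

Consider one task with two states, all transition probabilities $1/2$, all rewards $1$, and $\gamma=9/10$. Take any step sizes that satisfy Assumption~\ref{as:step} below and have $\alpha_t\le1$. Both of the following examples meet all four assumptions of~\citep{ap26}.

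\paragraph{Divergence.} Let $\Phi=(1,2)^T$ and $Z=(2,1)^T$. Then
\[
A_\tau=\tfrac52-\tfrac9{10}\cdot\tfrac94=\tfrac{19}{40},\qquad
B_\tau=2-\tfrac9{10}\cdot\tfrac94=-\tfrac1{40},\qquad
C_\tau=2,\qquad b_\tau=\tfrac32 .
\]
Thus $M=-2/19$, and the claimed limit is $\theta^*=-60$, $w^*=0$. The expected updates are
\[
w_{t+1}=\big(1-\tfrac{19}{40}\alpha_t\big)w_t+\tfrac{19}{40}\alpha_t\cdot\frac{60+\theta_t}{19},\qquad
\theta_{t+1}=\theta_t+2\beta_tw_t .
\]
Start from $\theta_0=w_0=0$. Both sequences stay nonnegative, so $w_{t+1}\ge\min\{w_t,60/19\}$. Hence $w_t\ge w_1=3\alpha_0/2>0$ for $t\ge1$, and $\sum_t\beta_t=\infty$ gives $\theta_t\to+\infty$.

The failure does not depend on how the two updates are interleaved. Nonnegativity is preserved if $w$ is decayed, reset to zero, or run to its equilibrium $(60+\theta)/19$ between permanent steps. In none of these variants can $\theta_t$ approach $-60$.

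\paragraph{Non-uniqueness.} Let $\Phi=(1,0)^T$ and $Z=(0,1)^T$. Then $C_\tau=M=0$. The permanent weight never moves, and each of its values belongs to a fixed point.

\section{Theoretical results}

We keep the four assumptions of~\citep{ap26}.

\begin{assumption}\label{as:step}
The deterministic sequences $\alpha_t>0$ and $\beta_t\ge0$ are square summable but not summable, and $\beta_t/\alpha_t\to0$.
\end{assumption}

\begin{assumption}\label{as:feat}
The fixed matrices $\Phi$ and $Z$ have ranks $d$ and $l$.
\end{assumption}

\begin{assumption}\label{as:task}
Tasks are drawn independently from $\{1,\dots,N\}$ with probabilities $p_\tau>0$, and the agent sees when they change. They have bounded rewards and a common discount $\gamma\in[0,1)$.
\end{assumption}

\begin{assumption}\label{as:mix}
Each $P_\tau$ is irreducible and aperiodic, and so mixes at a geometric rate.
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
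Let Assumptions~\ref{as:feat}--\ref{as:mix} hold.
\begin{enumerate}
\item[(a)] If $M$ is positive stable, the expected updates~\eqref{eq:mean} have exactly one fixed point,
\[
\theta^*=M^{-1}\,\E_\tau\big[\Phi^TD_\tau Z\,\wtd\big],\qquad
w^*_\tau=\wtd-A_\tau^{-1}B_\tau\theta^* .
\]
Under Assumption~\ref{as:step} they converge to it from every initialization. The error is $O\big(\exp(-c\sum_{k<t}\beta_k)\big)$ for some $c>0$.
\item[(b)] If $M$ is not positive stable, there are step sizes satisfying Assumption~\ref{as:step} for which no point attracts all initializations.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) here in full. Part (b), which shows that its hypothesis cannot be weakened, is in Appendix~\ref{app:nec}.

\textbf{Transient matrix.} Let $\ip fg_\tau=f^TD_\tau g$, an inner product by irreducibility. Jensen's inequality and stationarity give $\norm{P_\tau f}_\tau\le\norm f_\tau$. So, as in~\citep{tvr},
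\[
v^TA_\tau v=\norm{Zv}_\tau^2-\gamma\ip{Zv}{P_\tau Zv}_\tau\ge(1-\gamma)\norm{Zv}_\tau^2>0\qquad(v\ne0).
\]
Hence $A=\operatorname{diag}(p_1A_1,\dots,p_NA_N)$ has positive definite symmetric part and is positive stable.

\textbf{Fixed point.} Stack the $w_\tau$ into $w$, the $\wtd$ into $u$, and the $A_\tau^{-1}B_\tau$ into $L$. With $C=(p_1C_1,\dots,p_NC_N)$ we have $M=CL$, and~\eqref{eq:mean} reads
\begin{equation}\label{eq:stack}
w_{t+1}=w_t-\alpha_tA(w_t-u+L\theta_t),\qquad\theta_{t+1}=\theta_t+\beta_tCw_t .
\end{equation}
A fixed point is a solution of $w=u-L\theta$ and $Cw=0$, that is, of $w=u-L\theta$ and $M\theta=Cu$. This gives uniqueness and the stated formulas. The errors $x_t=\theta_t-\theta^*$ and $y_t=w_t-u+L\theta_t$ satisfy $Cw_t=Cy_t-Mx_t$, so
\begin{equation}\label{eq:err}
x_{t+1}=(I-\beta_tM)x_t+\beta_tCy_t,\qquad
y_{t+1}=(I-\alpha_tA)y_t+\beta_tL(Cy_t-Mx_t).
\end{equation}

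\textbf{Choice of norms.} For every positive stable $H$ there are an inner-product norm and a constant $c>0$ such that
\begin{equation}\label{eq:norm}
|(I-sH)v|\le(1-2cs)|v|\qquad\text{for all $v$ and all small $s\ge0$.}
\end{equation}
Indeed, for a small $h>0$ the eigenvalues of $G=I-hH$ lie in the open unit disc, so we may set $|v|^2=\sum_{k\ge0}\norm{G^kv}_2^2$. Since $|Gv|^2=|v|^2-\norm v_2^2$, the operator norm of $G$ is $1-2ch$ for some $c>0$. Now~\eqref{eq:norm} follows for $s\le h$ from $I-sH=(1-s/h)I+(s/h)G$.

Measure $x$ in the norm obtained from $M$ and $y$ in the norm obtained from $A$, and let $c$ be the smaller of the two constants. Multiplying the norm of $y$ by a large number preserves~\eqref{eq:norm} and ensures $|Cy|\le c|y|$. After doing so, fix $K$ with $|L(Cy-Mx)|\le K\max\{|x|,|y|\}$.

\textbf{Contraction.} Let $m_t=\max\{|x_t|,|y_t|\}$. For large $t$, both step sizes are small and $(K+c)\beta_t\le2c\alpha_t$. The triangle inequality in~\eqref{eq:err} then gives
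\begin{equation}\label{eq:key}
\begin{aligned}
|x_{t+1}|&\le(1-2c\beta_t)|x_t|+c\beta_t|y_t|&&\le(1-c\beta_t)\,m_t,\\
|y_{t+1}|&\le(1-2c\alpha_t)|y_t|+K\beta_tm_t&&\le(1-c\beta_t)\,m_t .
\end{aligned}
\end{equation}
So $m_{t+1}\le e^{-c\beta_t}m_t$, and $m_t\to0$ at the stated rate because $\sum_t\beta_t=\infty$. The same holds for $\theta_t-\theta^*=x_t$ and $w_t-w^*=y_t-Lx_t$.
\end{proof}

The proof also covers the other readings of ``expected updates''. Conditioning the transient update on the task deletes the factors $p_\tau$ from $A$ and changes nothing else. In the nested version, the transient error for fixed $\theta$ obeys $y_{t+1}=(I-\alpha_tA)y_t$, and the permanent error for converged $w$ obeys $x_{t+1}=(I-\beta_tM)x_t$. Both tend to zero by~\eqref{eq:norm} alone. Positive stability of $M$ is again necessary, since $|1-\beta_t\lambda|\ge1$ when $\operatorname{Re}\lambda\le0$.

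\begin{corollary}\label{cor:angle}
Let $Q_\tau$ be the $\ip\cdot\cdot_\tau$-orthogonal projection onto the column space of $Z$. The conclusion of Theorem~\ref{thm:main}(a) holds if
\[
\E_\tau\norm{Q_\tau\Phi x}_\tau^2>\gamma^2\,\E_\tau\norm{\Phi x}_\tau^2\qquad\text{for all }x\ne0 .
\]
In particular, it holds whenever the column space of $Z$ contains that of $\Phi$.
\end{corollary}

\begin{proof}
We adapt the approximation-error argument of~\citep{tvr}. Put $f=\Phi x$ and $g=\Pi_{Z,\tau}f$. Then $Q_\tau g=g$ and $Q_\tau(I-\gamma P_\tau)(g-f)=0$. Thus $g-Q_\tau f=\gamma Q_\tau P_\tau(g-f)$, and $\norm{g-Q_\tau f}_\tau\le\gamma\norm{g-f}_\tau$. Squaring and using $\ip g{Q_\tau f}_\tau=\ip gf_\tau$ gives
\[
2(1-\gamma^2)\ip fg_\tau\ge\norm{Q_\tau f}_\tau^2-\gamma^2\norm f_\tau^2 .
\]
Hence $x^TMx=\E_\tau\ip fg_\tau>0$ for $x\neq0$, and $M$ is positive stable.
\end{proof}

Separate features are therefore safe when the transient features can represent enough of every permanent value function. For $Z=\Phi$ we get $M=\E_\tau[\Phi^TD_\tau\Phi]$ and $w_\tau^*=\wtd-\theta^*$. So the shared-feature corollary of~\citep{ap26} holds with no extra hypothesis.

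\section{Discussion and Conclusion}

Whether the expected updates converge for all admissible step sizes and initializations is decided by the spectrum of $M$. When $M$ is positive stable, the proof comes down to~\eqref{eq:key}. The effect of the transient error on the permanent one is made small by a choice of units, and the reverse effect is small because $\beta_t/\alpha_t\to0$. The only other properties of the step sizes that we used are $\alpha_t\to0$ and $\sum_t\beta_t=\infty$. Square summability and the mixing rate are needed only for the sampled updates of Appendix~\ref{app:sample}.

Like the analysis in~\citep{ap26}, ours does not describe a single transient vector that is reset before it has had time to converge. The outcome in that regime depends on the lengths of the tasks, which the four assumptions leave unspecified.

\appendix
\section{Appendix}

The proof of Theorem~\ref{thm:main}(a) uses nothing from this appendix.

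\subsection{Necessity of Positive Stability}\label{app:nec}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Start the clock at a large integer $T$ and take $\alpha_t=t^{-2/3}$ and $\beta_t=t^{-1}$. These satisfy Assumption~\ref{as:step}. Implied constants below do not depend on $t$ or $T$.

The difference $(x_t,\omega_t)$ of two trajectories $(\theta_t,w_t)$ solves~\eqref{eq:stack} with $u=0$, and every real solution is such a difference. It suffices to find a solution that does not tend to zero. A complex one will do, since we can then take its real or imaginary part. With $y_t=\omega_t+Lx_t$, equations~\eqref{eq:err} hold whether or not $M$ is invertible.

Let $\lambda$ be an eigenvalue of $M$ with the least real part, and write $\operatorname{Re}\lambda=-\nu\le0$. Choose $v$ with $v^*M=\lambda v^*$ and $v^*v=1$, where $v^*$ is the conjugate transpose. Start from $x_T=v$ and $\omega_T=0$.

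\textbf{Upper bound.} The matrix $H=M+(\nu+\frac16)I$ is positive stable. Choose the norms as in part (a), with $H$ in place of $M$, and extend them to complex vectors. Since $I-\beta_tM=(I-\beta_tH)+(\nu+\frac16)\beta_tI$, the first line of~\eqref{eq:key} gains the term $(\nu+\frac16)\beta_tm_t$ and the second is unchanged. Thus $m_{t+1}\le(1+\frac\nu t)(1+\frac1{6t})m_t$ for $t\ge T$, and
\[
m_t=O\big(g_t\,(t/T)^{1/6}\big),\qquad\text{where } g_t=\prod_{k=T}^{t-1}\Big(1+\frac\nu k\Big)\ge1 .
\]

\textbf{Lower bound.} Put $\varepsilon_t=\beta_t/\alpha_t=t^{-1/3}$ and $q_t=v^*(x_t+\varepsilon_tCA^{-1}\omega_t)$, so that $q_T=1$. By~\eqref{eq:stack},
\[
(x_{t+1}-x_t)+\varepsilon_tCA^{-1}(\omega_{t+1}-\omega_t)=-\beta_tMx_t .
\]
Both $\beta_t\varepsilon_t$ and $\varepsilon_t-\varepsilon_{t+1}$ are $O(t^{-4/3})$, and both $\omega_t$ and $\omega_{t+1}$ are $O(m_t)$. Therefore
\[
q_{t+1}=(1-\lambda/t)\,q_t+O(t^{-4/3}m_t).
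\]
Use $|1-\lambda/t|\ge1+\nu/t$, divide by $g_{t+1}$, and sum:
\[
\frac{|q_t|}{g_t}\ge1-O\Big(T^{-1/6}\sum_{k\ge T}k^{-7/6}\Big)=1-O(T^{-1/3}).
\]
For large $T$ we get $|q_t|\ge1/2$ for all $t\ge T$. So $(x_t,\omega_t)$ does not tend to zero.
\end{proof}

\subsection{Sampled Updates}\label{app:sample}

We use the following special case of the almost-supermartingale theorem.

\begin{theorem}[Robbins and Siegmund~\citep{rs}]\label{thm:rs}
Let $Y_t,W_t\ge0$ be integrable and adapted to a filtration $(\F_t)$, and let $\delta_t\ge0$ be a summable deterministic sequence. If $\E[Y_{t+1}\mid\F_t]\le(1+\delta_t)Y_t+\delta_t-W_t$ for all $t$, then almost surely $Y_t$ has a finite limit and $\sum_tW_t<\infty$.
\end{theorem}

Let $X_t=(\tau_t,S_t,R_{t+1},S_t')$ be the task and transition used at time $t$, and let $\F_t$ be generated by $X_0,\dots,X_{t-1}$. Let $\mu$ be the law of a task drawn from $p$ together with a stationary transition of that task. Assumptions~\ref{as:task} and~\ref{as:mix} do not say how trajectories are joined at a change of task. We require that, for some $K_0$ and $\sigma\in(0,1)$,
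\begin{equation}\label{eq:mix}
\big|\E[f(X_{t+k})\mid\F_t]-\E_\mu f\big|\le K_0\sigma^k\sup|f|\qquad\text{for all $t,k\ge0$ and bounded measurable $f$.}
\end{equation}
For one task this follows from Assumption~\ref{as:mix}. It also holds if the task is redrawn every $n$ steps and each task resumes where it stopped. Indeed, for $k\ge n$ the task at time $t+k$ is a fresh draw $\tau$, and at least $k/n-2$ other draws precede it after time $t$. If $J$ of them select $\tau$, then given $\F_t$ and the draws, the law of $S_{t+k}$ is within $O(\sigma_0^J)$ of stationarity, where $\sigma_0\in(0,1)$ is a common mixing rate. Finally, $\E\sigma_0^J\le(1-p_\tau+p_\tau\sigma_0)^{k/n-2}$.

\begin{corollary}\label{cor:sampled}
Suppose that Assumptions~\ref{as:step}--\ref{as:mix} and~\eqref{eq:mix} hold and that $M$ is positive stable. At each time $t$, apply~\eqref{eq:sample} to $\theta$ and $w_{\tau_t}$. Then, from any fixed initialization, $\theta_t\to\theta^*$ and $w_{\tau,t}\to w_\tau^*$ for every $\tau$, almost surely.
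\end{corollary}

\begin{proof}
We remove the correlations with the martingale decomposition of \citet{gordin}, in the perturbed-state form of \citet{ky}. \citet{lxz} use a related correction to obtain an almost supermartingale. All implied constants are deterministic.

\textbf{Mean step.} Write $e=(x,y)$ and $|e|^2=|x|^2+|y|^2$, with the norms of Theorem~\ref{thm:main}(a). Let $\Gamma_t=I+O(\alpha_t)$ be the matrix of the recursion~\eqref{eq:err}. Square the middle expressions in~\eqref{eq:key} and use convexity. For large $t$ this gives
\[
|\Gamma_te|^2\le(1-2c\beta_t)|x|^2+c\beta_t|y|^2+(1-2c\alpha_t)|y|^2+\frac{K^2\beta_t^2}{c\alpha_t}|e|^2\le(1-c\beta_t)|e|^2 .
\]

\textbf{Noise.} The sampled errors satisfy $e_{t+1}=\Gamma_te_t+\xi_t(e_t)$, where $\xi_t=\alpha_tF_1(X_t)+\beta_tF_2(X_t)$. Here $F_1$ and $F_2$ take values in the affine maps, have bounded coefficients, and have mean zero under $\mu$. Define
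\[
a_t=\sum_{k\ge0}\sigma^k\alpha_{t+k},\qquad
U_t=\sum_{k\ge0}\E[\xi_{t+k}\mid\F_t],\qquad
\hat e_t=e_t+U_t(e_t).
\]
Then $\alpha_t\le a_t$ and $a_{t+1}\le a_t/\sigma$. The triangle inequality in $\ell^2$ gives $\sum_ta_t^2\le(1-\sigma)^{-2}\sum_t\alpha_t^2<\infty$. By~\eqref{eq:mix}, the affine map $U_t$ has coefficients $O(a_t)$. In particular, $1+|e_t|\le2(1+|\hat e_t|)$ for large $t$. Substitution gives $\hat e_{t+1}=\Gamma_t\hat e_t+\Delta_t+\eta_t$, where
\begin{align*}
\Delta_t&=(\xi_t+U_{t+1}-U_t)(e_t)=O(a_t)(1+|e_t|),\\
\eta_t&=(I-\Gamma_t)U_t(e_t)+U_{t+1}(e_{t+1})-U_{t+1}(e_t)=O(a_t^2)(1+|e_t|).
\end{align*}
The last bound uses $e_{t+1}-e_t=O(\alpha_t)(1+|e_t|)$. Since $e_t$ is $\F_t$-measurable and $U_t=\E[\xi_t+U_{t+1}\mid\F_t]$, we have $\E[\Delta_t\mid\F_t]=0$.

\textbf{Convergence.} Each $\hat e_t$ is a bounded random variable. Expanding the square gives, for large $t$,
\[
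\E\big[|\hat e_{t+1}|^2\mid\F_t\big]\le(1-c\beta_t)|\hat e_t|^2+O(a_t^2)\big(1+|\hat e_t|^2\big).
\]
By Theorem~\ref{thm:rs}, almost surely $|\hat e_t|^2$ converges and $\sum_t\beta_t|\hat e_t|^2<\infty$. As $\sum_t\beta_t=\infty$, the limit is zero. Finally, $e_t-\hat e_t=O(a_t)(1+|\hat e_t|)\to0$, so $e_t\to0$.
\end{proof}

\end{document}
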